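\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\xh}[1]{\hat{x}_u^{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dtot}{D_{\mathrm{tot}}}

\title{Delayed Correlated Gradient Descent:\\ A Single-Round Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online scoring problem of Ghosh and Ramchandran, in which part of each agent's context arrives $\tau$ rounds late. Their main theorem states that gradient descent with delayed gradients and a correlation term has regret $\mathcal{O}(\sqrt{\tau T})$ over $T$ rounds. In this paper, we prove this theorem from one inequality about a single round. The length of a step is proportional to $1/\sqrt{\tau}$, the distance travelled while a gradient is in transit is proportional to $\sqrt{\tau}$, and only their product matters. The delay therefore cancels within the round, and a potential that depends on one iterate telescopes to give the theorem. The proof includes the projection step, uses no earlier regret bound, and holds for all $T,\tau\ge1$. Furthermore, we carry the argument over to strongly convex losses and to mirror descent. For adversarial delays, we show that the correlation weight must be small, and prove the regret bound under this condition.
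\end{abstract}

\section{Introduction}

Suppose that an examination has a machine-marked part and a hand-marked part, and that each candidate wants a provisional score on leaving the room. The examiner must guess the second mark. She can use the candidate's first mark and the hand-marked scripts that have come back so far, but the scripts of the latest candidates are still outstanding.

Ghosh and Ramchandran \cite{GR} model such situations as an online convex game. Their estimate moves against the most recent available gradient, and is also pushed along the observed context. Their main result \cite[Theorem 1]{GR} bounds its regret by $C_1\sqrt{\tau T}$. The algorithm has a one-line update, but its analysis goes through a double sum of gradient inner products, a separate start-up phase and a summation by parts. This leads to the following question:

\medskip
\noindent\textit{Problem: Can the cost of the delay and of the correlation term be settled within each round, so that the regret bound follows by telescoping alone?}

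\subsection{Related Work and Our Contribution}

The analysis of online gradient descent through the squared distance to a comparator is due to \cite{Zin}. Delayed feedback was studied in \cite{WO}, and the rate $\sqrt{\tau T}$ for delayed gradient descent was obtained in \cite{LSZ} for $T\ge\tau^2$. The proof in \cite{GR} follows \cite{LSZ}, and its treatment of adversarial delays follows \cite{QK}.

Two reductions give cleaner accounts of delay. In \cite{JGS16}, the regret is split into that of an undelayed learner and a prediction drift, and \cite{RAR} develops this approach further. In \cite{Fla} (see also \cite[Section 6.12]{Ora}), delay is treated as optimistic learning with a poor hint. Each reduction calls on a regret theorem for a base algorithm, and needs a further estimate to accommodate the correlation term. Combining \cite{JGS16} with \cite{Zin} is the shortest earlier route to the theorem that we know, and it is the work closest to ours. We compare the two in Remark~\ref{rem:compare}.

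The tools we use are classical. Evaluating a gradient at the first iterate that has seen it is the be-the-leader, or forward regret, idea (\cite{KV}, \cite{SJT}, \cite{JGS17}), whose kinship with prediction drift is noted in \cite{JGS17}. Bounding the error of a stale gradient by the lengths of the intervening steps is standard in asynchronous optimization (\cite{NBB}, \cite{Zhou}). Potential functions for gradient methods are surveyed in \cite{BG}. Our contribution lies in how these are combined:

\begin{itemize}
\item We prove \cite[Theorem 1]{GR}, for the same algorithm and parameters, from a single-round inequality in which the delay has cancelled (Lemma~\ref{lem:round}). No sum over the horizon has to be estimated.
\item We obtain the explicit constant $C_1=14R(L+R)$, valid with projections and for every horizon and delay.
\item As by-products, we recover the rates of \cite{GR} for strongly convex losses and for mirror descent, and we correct its statement on adversarial delays. The main proof does not depend on these parts.
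\end{itemize}

\subsection{System Model}

We use the model of \cite{GR}. The agent of round $t$ has a context $(x_k^t,x_u^t)$, where $x_k^t$ is seen at once and $x_u^t$ is seen later. As in the analysis of \cite{GR}, both parts have the same dimension. The system picks an estimate $\xh{t}$ in a compact convex set $\K$, which contains the initial estimate $0$, and suffers a convex loss $f_t(\xh{t})$. We write $g_t$ for a (sub)gradient of $f_t$ at $\xh{t}$, and $x^*$ for a minimizer of $\sum_{t=1}^T f_t$ over $\K$. The regret is
\[
R(T)=\sum_{t=1}^T r_t,\qquad r_t=f_t(\xh{t})-f_t(x^*).
\]

In the scoring application, $f_t(x)=f(\|x-x_u^t\|)$ with $f$ increasing, and the score is $1$-Lipschitz in the delayed context. The scoring errors, measured by $f$, then add up to at most $\sum_t f_t(x^*)+R(T)$. We do not need this special form of the losses, nor any distributional assumption.

\section{Score Estimation With Fixed Delay}

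In this section the delay is a known integer $\tau\ge1$. We first treat convex losses, which give the main theorem, and then strongly convex losses and mirror descent. The proofs are in the Appendix.

\subsection{Convex Loss Functions}
\label{sec:convex}

Algorithm~\ref{alg:main} is the method of \cite{GR}, with the Euclidean projection $\Pi_\K$ written out and with its linear influence function $\Phi_t(x)=\lambda_t x$.

\begin{algorithm}[h]
\caption{Delayed Correlated Online Gradient Descent \cite{GR}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: delay $\tau$, step sizes $\eta_t$, weights $\beta_t$ and $\lambda_t$.
\STATE Start from $\xh{1}=\dots=\xh{\tau+1}=0$.
\STATE At the end of each round $t>\tau$, receive $g_{t-\tau}$ and set
\[
\xh{t+1}=\Pi_\K\big(\xh{t}-\eta_t g_{t-\tau}+\beta_t\lambda_{t+1}x_k^{t+1}\big).
\]
\end{algorithmic}
\end{algorithm}

\paragraph*{Assumptions}
For some $L,R>0$, we have $\|g_t\|\le L$ and $\|x_k^t\|\le R$, and $\K$ has diameter at most $2R$. For $t>\tau$ the parameters are
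\[
\eta_t=\beta_t=\frac{\sigma}{\sqrt{t-\tau}},\qquad |\lambda_{t+1}|\le\eta_t,
\]
where $\sigma=R/(L'\sqrt\tau)$ and $L'=L+\sigma R$. This is the setting of \cite{GR}, which takes $|\lambda_{t+1}|=\eta_t$. Thus $\sigma$ is the positive root of $\sigma L+\sigma^2R=R/\sqrt\tau$, and in particular $\sigma\le1$.

For the analysis, we let the updates continue until $g_T$ has been used, taking $x_k^t=0$ for $t>T$. This leaves the first $T$ estimates unchanged. Define
\[
y_t=\xh{t+\tau+1},\qquad D_t=\tfrac12\|y_t-x^*\|^2\le 2R^2 .
\]
So $y_t$ is the first estimate that has seen $g_t$, and $y_t=0$ for $-\tau\le t\le0$. We have the following single-round bound.

\begin{lemma}
\label{lem:round}
Let $V_t=\sqrt t\,(14R^2-D_t)$. For $1\le t\le T$,
\[
\sigma r_t\le V_t-V_{t-1}.
\]
\end{lemma}

\begin{theorem}[Theorem 1 of \cite{GR}]
\label{thm:main}
Under the above assumptions, for all $T\ge1$ and $\tau\ge1$, Algorithm~\ref{alg:main} satisfies
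\[
R(T)\le 14RL'\sqrt{\tau T}\le C_1\sqrt{\tau T},
\]
where $C_1=14R(L+R)$ depends on neither $T$ nor $\tau$.
\end{theorem}

\begin{remark}
\label{rem:compare}
Written in full, the route through \cite{JGS16} and \cite{Zin} bounds four sums over the horizon: the weighted differences of distances (by parts), the squared gradients, the drift (a double sum) and the correlation terms. Our proof forms none of these sums. The squared gradient does not arise, because we measure the distance to $x^*$ at $y_t$. The drift and the correlation term are both $\mathcal{O}(R^2/t)$ in round $t$, and the constant in $V_t$ pays for them and for the changing step size. Both routes rest on the same facts about projections. The saving over that route is therefore in the accounting, and it comes with a somewhat larger numerical constant.
\end{remark}

\begin{remark}
The proof in \cite{GR} is carried out without the projection. It also leaves a remainder $\frac12RL'\tau^{3/2}$, which is $\mathcal{O}(\sqrt{\tau T})$ only when $T$ is at least of order $\tau^2$. Lemma~\ref{lem:round} has neither restriction.
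\end{remark}

\subsection{Strongly Convex Loss Functions}

We now suppose that each $f_t$ is $\gamma$-strongly convex, and keep the bounds on the gradients, the contexts and the diameter. Let $H(T)=\sum_{t=1}^T1/t$.

\begin{theorem}
\label{thm:strong}
Let $\eta_t=\beta_t=\frac1{\gamma(t-\tau)}$, $|\lambda_{t+1}|\le\eta_t$ and $L'=L+R/\gamma$. Then Algorithm~\ref{alg:main} satisfies
\[
R(T)\le 2\gamma\tau R^2+\frac{2R^2+(\tau+1)L'^2}{\gamma}H(T).
\]
Hence $R(T)\le C_2\tau\log T$ for $T\ge2$, with $C_2$ independent of $T$ and $\tau$.
\end{theorem}

\begin{remark}
This is the rate of \cite[Theorem 2]{GR}. The intermediate bound stated there has $(\tau+\frac12)H(T-\tau)$ where ours has $(\tau+1)H(T)$. We do not claim that sharper form.
\end{remark}

\subsection{Mirror Descent in Banach Spaces}

Let $M$ be a differentiable convex function on a Banach space, whose gradient is a bijection onto the dual space with inverse $\nabla M^*$. Let
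\[
D_M(x\|y)=M(x)-M(y)-\ip{\nabla M(y)}{x-y}.
\]
The mirror version of Algorithm~\ref{alg:main} in \cite{GR} uses the update
\[
\xh{t+1}=\nabla M^*\big(\nabla M(\xh{t})-\eta_t\tilde g_{t-\tau}\big),
\]
where $\tilde g_{t-\tau}=g_{t-\tau}-\eta_tx_k^{t+1}$. Throughout the run up to $\xh{T+\tau+1}$, we assume $\|\tilde g_t\|_*\le L'$, $\|x_k^t\|_*\le R$, $\|\xh{t}-x^*\|\le2R$ and $D_M(x^*\|\xh{t})\le2R^2$. The last two bounds are used implicitly in \cite{GR}, where the Euclidean argument is reused.

\begin{theorem}
\label{thm:mirror}
Assume that $\|\nabla M^*(\nabla M(x)-v)-x\|\le L_M\|v\|_*$ for all $x$ and $v$. Let $\eta_t=\sigma/\sqrt{t-\tau}$ with $\sigma^2=R^2/(\tau L_ML'^2)$. Then
\[
R(T)\le\Big(10+\frac{4R^2}{L_ML'^2}\Big)RL'\sqrt{L_M\tau T}.
\]
\end{theorem}

\section{Score Estimation With Adversarial Delay}

We return to the Euclidean setting, with the same bounds $L$ and $R$. Now $g_s$ arrives at the end of round $s+d_s-1$, where the integers $d_s\ge1$ are arbitrary. Let $\mathcal{F}_t=\{s:s+d_s-1=t\}$ and $\Dtot=\sum_{s=1}^Td_s\ge T$. Starting from $\xh{1}=0$, the update of \cite{GR} is
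\[
\xh{t+1}=\Pi_\K\Big(\xh{t}-\eta\sum_{s\in\mathcal{F}_t}g_s+\eta\lambda x_k^{t+1}\Big).
\]

\begin{theorem}
\label{thm:adv}
For all $\eta>0$ and all real $\lambda$,
\[
R(T)\le\frac{2R^2}{\eta}+2|\lambda|R^2T+\eta L(2L+|\lambda|R)\Dtot .
\]
In particular, $R(T)=\mathcal{O}(\sqrt{\Dtot})$ if $|\lambda|\le\eta=1/\sqrt{T+\Dtot}$.
\end{theorem}

\begin{remark}
In \cite[Theorem 4]{GR} this rate is stated for a fixed $\lambda$, with no smallness condition. Some such condition is needed. Take $\K=[-1,1]$, $f_t(x)=x^2$ and $x_k^t=d_t=\lambda=1$. For $\eta\le\frac12$ we get $\xh{t}=\frac12\big(1-(1-2\eta)^{t-1}\big)$, and so
\[
R(T)\ge\frac14\sum_{t=1}^T\big(1-2(1-2\eta)^{t-1}\big)\ge\frac T4-\frac1{4\eta}.
\]
This is linear in $T=\Dtot$ when $\eta$ is of order $1/\sqrt T$.
\end{remark}

\section{Conclusion and Future Work}

We have shown that the $\sqrt{\tau T}$ regret bound of \cite{GR} follows from an inequality about one round, in which the delay cancels against the step size. All the bounds here treat the correlation term as a disturbance. It would be interesting to find a potential that shows a gain when the observed context is informative about the delayed one.

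\begin{thebibliography}{99}

\bibitem{GR} A.~Ghosh and K.~Ramchandran, ``Online scoring with delayed information: A convex optimization viewpoint,'' arXiv:1807.03379, 2018.

\bibitem{Zin} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{WO} M.~J. Weinberger and E.~Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{LSZ} J.~Langford, A.~J. Smola, and M.~Zinkevich, ``Slow learners are fast,'' arXiv:0911.0491, 2009.

\bibitem{QK} K.~Quanrud and D.~Khashabi, ``Online learning with adversarial delays,'' in \emph{Proc. NIPS}, 2015.

\bibitem{JGS16} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari, ``Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms,'' in \emph{Proc. AAAI}, 2016.

\bibitem{RAR} A.~Ryabchenko, I.~Attias, and D.~M. Roy, ``A reduction from delayed to immediate feedback for online convex optimization with improved guarantees,'' arXiv:2602.02634, 2026.

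\bibitem{Fla} G.~Flaspohler, F.~Orabona, J.~Cohen, S.~Mouatadid, M.~Oprescu, P.~Orenstein, and L.~Mackey, ``Online learning with optimism and delay,'' in \emph{Proc. ICML}, 2021.

\bibitem{Ora} F.~Orabona, ``Online learning: A modern introduction using convex optimization,'' arXiv:1912.13213.

\bibitem{KV} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, 2005.

\bibitem{SJT} A.~Saha, P.~Jain, and A.~Tewari, ``The interplay between stability and regret in online learning,'' arXiv:1211.6158, 2012.

\bibitem{JGS17} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari, ``A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds,'' arXiv:1709.02726, 2017.

\bibitem{NBB} A.~Nedi\'c, D.~P. Bertsekas, and V.~S. Borkar, ``Distributed asynchronous incremental subgradient methods,'' \emph{Studies in Computational Mathematics}, vol.~8, 2001.

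\bibitem{Zhou} Z.~Zhou, P.~Mertikopoulos, N.~Bambos, P.~W. Glynn, and Y.~Ye, ``Distributed stochastic optimization with large delays,'' arXiv:2107.02919, 2021.

\bibitem{BG} N.~Bansal and A.~Gupta, ``Potential-function proofs for gradient methods,'' \emph{Theory of Computing}, vol.~15, 2019.

\end{thebibliography}

\appendices
\section{Proofs of the Regret Bounds}

\subsection{Proof of Lemma~\ref{lem:round}}

Put $a_t=\eta_{t+\tau}=\sigma/\sqrt t$. The update reads
\[
y_t=\Pi_\K(y_{t-1}-v_t),\qquad v_t=a_tg_t-a_t^2z_t,
\]
for some $z_t$ with $\|z_t\|\le R$. Hence $\|v_t\|\le a_tL'=R/\sqrt{\tau t}$. The projection satisfies $\ip{y_{t-1}-v_t-y_t}{w-y_t}\le0$ for every $w\in\K$. Taking $w=y_{t-1}$ and $w=x^*$ gives, respectively,
\begin{gather}
\|y_t-y_{t-1}\|\le\|v_t\|, \label{eq:step}\\
\ip{v_t}{y_t-x^*}\le\ip{y_{t-1}-y_t}{y_t-x^*}\le D_{t-1}-D_t. \label{eq:descent}
\end{gather}

Let $\delta_t=\sqrt t-\sqrt{t-1}\ge1/(2\sqrt t)$. By \eqref{eq:step}, step $j$ has length at most $2R\delta_j/\sqrt\tau$. Since $\xh{t}=y_m$ for $m=\max(t-\tau-1,0)$, and $t-m\le2\tau$, we get
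\begin{equation}
\|v_t\|\,\|y_t-\xh{t}\|\le\frac{R}{\sqrt{\tau t}}\cdot\frac{2R}{\sqrt\tau}\big(\sqrt t-\sqrt m\big)\le\frac{4R^2}{t},
\label{eq:cancel}
\end{equation}
where we used $\sqrt t-\sqrt m\le(t-m)/\sqrt t$. Now convexity, \eqref{eq:descent}, \eqref{eq:cancel} and $\sigma\le1$ give
\begin{align}
a_tr_t&\le a_t\ip{g_t}{\xh{t}-x^*}\nonumber\\
&=\ip{v_t}{y_t-x^*}+\ip{v_t}{\xh{t}-y_t}+a_t^2\ip{z_t}{\xh{t}-x^*}\label{eq:split}\\
&\le D_{t-1}-D_t+4R^2/t+2R^2/t.\nonumber
\end{align}
We multiply by $\sqrt t$. As $6R^2/\sqrt t\le12R^2\delta_t$ and $D_{t-1}\le2R^2$,
\[
\sigma r_t\le\sqrt t\,(D_{t-1}-D_t)+\delta_t(14R^2-D_{t-1})=V_t-V_{t-1}.
\]

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:round}, $\sigma R(T)\le V_T-V_0\le14R^2\sqrt T$. The theorem follows, since $1/\sigma=L'\sqrt\tau/R$ and $L'\le L+R$.

\subsection{Proof of Theorem~\ref{thm:strong}}

Relations \eqref{eq:step}, \eqref{eq:descent} and the identity in \eqref{eq:split} hold for any step sizes. Here $a_t=1/(\gamma t)$ and $\|v_t\|\le a_tL'$. Strong convexity gives $r_t\le\ip{g_t}{\xh{t}-x^*}-\gamma D_{t-\tau-1}$, and so
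\begin{align*}
r_t\le{}&\gamma\big[(t-1)D_{t-1}-tD_t\big]+\gamma\big[D_{t-1}-D_{t-\tau-1}\big]\\
&+L'\|y_t-y_{t-\tau-1}\|+2R^2a_t .
\end{align*}
We sum over $1\le t\le T$. The first bracket sums to $-TD_T\le0$. The second leaves at most $\tau$ positive terms, each at most $2R^2$. Step $j$ has length at most $a_jL'$, and it lies between $y_{t-\tau-1}$ and $y_t$ for at most $\tau+1$ values of $t$. The last two terms therefore sum to at most $\big((\tau+1)L'^2+2R^2\big)H(T)/\gamma$.

\subsection{Proof of Theorem~\ref{thm:mirror}}

Keep $y_t$, $a_t$ and $\delta_t$ as in the proof of Lemma~\ref{lem:round}. Put $D_t=D_M(x^*\|y_t)$, $z_t=x_k^{t+\tau+1}$ and
\[
v_t=a_t\tilde g_t=\nabla M(y_{t-1})-\nabla M(y_t).
\]
Expanding the definition of $D_M$ gives
\[
\ip{v_t}{y_t-x^*}=D_{t-1}-D_t-D_M(y_t\|y_{t-1})\le D_{t-1}-D_t .
\]
By hypothesis, step $j$ has length at most $2L_M\sigma L'\delta_j$. As in \eqref{eq:cancel},
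\[
\|v_t\|_*\|y_t-\xh{t}\|\le4\tau L_M\sigma^2L'^2/t=4R^2/t .
\]
So \eqref{eq:split} yields $a_tr_t\le D_{t-1}-D_t+(4+2\sigma^2)R^2/t$. Multiplying by $\sqrt t$ as before gives $\sigma r_t\le V_t-V_{t-1}$, now with $V_t=\sqrt t\,\big((10+4\sigma^2)R^2-D_t\big)$. Hence $R(T)\le(10+4\sigma^2)R^2\sqrt T/\sigma$. We substitute $\sigma$ and use $\tau\ge1$.

\subsection{Proof of Theorem~\ref{thm:adv}}

We may deliver all outstanding gradients at the end of round $T$, since this changes none of $\xh{1},\dots,\xh{T}$ and does not increase $\Dtot$. Let $I_s=\{s,\dots,s+d_s-1\}$. By convexity,
\[
R(T)\le\sum_{t=1}^T\sum_{s\in\mathcal{F}_t}\ip{g_s}{\xh{t+1}-x^*}+L\sum_{s=1}^T\|\xh{s}-\xh{s+d_s}\|.
\]
We apply \eqref{eq:step} and \eqref{eq:descent} to the projected step from $\xh{t}$ to $\xh{t+1}$. By \eqref{eq:descent}, the first term is at most $2R^2/\eta+2|\lambda|R^2T$. By \eqref{eq:step}, the second is at most
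\[
\eta L^2\sum_{s=1}^T\sum_{t\in I_s}|\mathcal{F}_t|+\eta L|\lambda|R\,\Dtot .
\]
The double sum counts the ordered pairs $(s,s')$ with $\max I_{s'}\in I_s$. For such a pair the two intervals meet, so $s'\in I_s$ or $s\in I_{s'}$. Each alternative holds for at most $\Dtot$ pairs. The double sum is thus at most $2\Dtot$, which gives the stated bound.

\end{document}
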